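# Optimal Decentralized Composite Optimization with Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex composite optimization over a network of $n$ nodes that exchange only compressed messages. Let $\kappa_f$ and $\kappa_g$ be the condition numbers of the objective and the network, and let $C$ be the relative variance of the compressor. We propose a Proximal Accelerated Compressed Tracking algorithm, Prox-ACT. For finite sums with $m$ components per node, it reaches accuracy $\epsilon$ with $\mathcal O((1+C)\sqrt{\kappa_f\kappa_g}\log(1/\epsilon))$ compressed communication rounds and $\mathcal O((m+\sqrt{m\kappa_f/n}+\sqrt{\kappa_f})\log(1/\epsilon))$ component gradients per node. Neither bound hides a further logarithm. For zero-respecting algorithms, we prove that the first bound is optimal up to an absolute constant, and that the second is optimal when $\kappa_f\ge mn$. In the general stochastic setting, the number of rounds remains logarithmic in $1/\epsilon$, and the leading term of the sample complexity has a linear speedup in $n$.

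**Keywords:** decentralized algorithm, composite optimization, communication compression, acceleration, variance reduction, lower bound

## 1. Introduction

Distributed training is often limited by the traffic between machines. Two standard remedies are to let each machine talk only to its neighbors and to compress what it sends. Both slow the spread of information, and it is natural to ask how much slowdown is unavoidable.

We consider this question on a connected network with $n\ge2$ nodes for the problem

$$\min_{x\in\mathbb R^p}\ f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i(x)=\mathbb E_{\xi_i}f_i(x,\xi_i).\tag{1}$$

Each $f_i$ is smooth, strongly convex and private to node $i$. The regularizer $r$ is proper, closed, convex and known to all nodes. The local data may be arbitrarily heterogeneous. In the *general stochastic setting*, node $i$ can only sample $\xi_i$. In the *finite-sum setting*, $f_i=\frac1m\sum_{j=1}^mf_{ij}$ and $\xi_i$ is uniform on $\{1,\dots,m\}$.

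Li et al. (2021) introduced Prox-LEAD for this problem. Its SAGA variant needs

$$\mathcal O\Big(\big((1+C)(\kappa_f+\kappa_g)+\sqrt C(1+C)\kappa_f\kappa_g+m\big)\log\tfrac1\epsilon\Big)\tag{2}$$

rounds and as many component gradients per node. In the general stochastic setting with noise level $\sigma^2$, both of its costs contain the term $(1+C)^4\kappa_g^2\sigma^2/(\mu^2\epsilon)$, where $\mu$ is the strong convexity modulus.

**Contribution.** We improve these guarantees under the same regularity assumptions.

- In the finite-sum setting, Prox-ACT needs $\mathcal O((1+C)\sqrt{\kappa_f\kappa_g}\log\frac1\epsilon)$ rounds and $\mathcal O((m+\sqrt{m\kappa_f/n}+\sqrt{\kappa_f})\log\frac1\epsilon)$ component gradients per node (Theorem 6). To our knowledge, attaining both bounds together is new even when $C=0$ and $r=0$.
- In the general stochastic setting, the leading sample cost drops to $\sigma^2/(n\mu^2\epsilon)$, and the number of rounds becomes logarithmic in $1/\epsilon$ (Theorem 5).
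- We give a compressed averaging procedure that halves its squared error in $\mathcal O((1+C)\sqrt{\kappa_g})$ rounds (Lemma 1). This removes a factor $\log\kappa_g$ from the bound of Yang et al. (2026).
- We prove lower bounds that match the communication cost of Theorem 6, and also its gradient cost when $\kappa_f\ge mn$ (Theorem 8).

Sections 1.1 and 1.2 cover related work and notation. Section 2 presents the algorithm and Section 3 the regularity assumptions. Section 4 proves the upper bounds and compares them with existing ones. Section 5 proves the lower bounds.

### 1.1 Related Work

Choco-Gossip (Koloskova et al., 2019) averages at a linear rate by compressing the difference between a variable and a public copy of it. LEAD (Liu et al., 2021), LessBit (Kovalev et al., 2021) and Prox-LEAD (Li et al., 2021) use difference compression to optimize at a linear rate. MoTEF (Islamov et al., 2024) and CED-EF (Alghunaim and Yuan, 2026) obtain a linear speedup for smooth stochastic problems after a transient phase. None of these methods is accelerated.

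With a central server, Huang et al. (2022) and He et al. (2023a) obtain nearly optimal rates by compressing the residual repeatedly. Yang et al. (2026) combine this device with a Chebyshev recursion. Their Ascent-gossip, developed for online learning, needs $\mathcal O((1+C)\sqrt{\kappa_g}\log\kappa_g)$ rounds per constant error reduction. They leave offline stochastic optimization as future work.

Without compression, the optimal number of rounds is $\Theta(\sqrt{\kappa_f\kappa_g}\log\frac1\epsilon)$ (Scaman et al., 2017). It is attained with primal gradients by Kovalev et al. (2020), and with a shared regularizer by Ye and Chang (2023). For smooth finite sums, Hendrikx et al. (2020) and Li et al. (2020) use $\mathcal O((m+\sqrt{m\kappa_f})\log\frac1\epsilon)$ oracle calls per node. CESAR (Liu et al., 2024) lowers the total number of calls, with additional logarithms in its communication bound. Sun and Yuan (2026) obtain accelerated rates for smooth stochastic problems up to logarithmic factors.

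Our algorithm borrows several known devices:

- the snapshot momentum of Katyusha (Allen-Zhu, 2017);
- gradient tracking and its analysis by weighted sums (Nedić et al., 2017);
- hybrid recursive gradient estimators (Cutkosky and Orabona, 2019; Tran-Dinh et al., 2019), which Xin et al. (2021) combined with tracking for nonconvex problems;
- a proximal pull toward a lagging point, used for other purposes by Zhang and Luo (2020) and Alacaoglu and Malitsky (2022).

### 1.2 Notation

A bold capital $\mathbf A\in\mathbb R^{n\times p}$ has rows $a_i$, one per node, and row average $\bar a$. We use the **normalized** inner product $\langle\mathbf A,\mathbf A'\rangle=\frac1n\sum_i\langle a_i,a_i'\rangle$. A vector $x$ is identified with the matrix whose rows all equal $x$, which has the same norm. With $\Pi\mathbf A=\mathbf A-\bar a$, we have $\|\mathbf A\|^2=\|\bar a\|^2+\|\Pi\mathbf A\|^2$.

Let $F(\mathbf X)=\frac1n\sum_if_i(x_i)$, so that $\nabla F(\mathbf X)$ has rows $\nabla f_i(x_i)$. The Bregman distance of a function $g$ is $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. Proximal maps and compressors act row by row. The solution of (1) is $x^*$.

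In one *round*, each node sends one compressed vector to its neighbors. The symbols $\lesssim$ and $\mathcal O$ hide only absolute constants. In particular, the constants in $\lesssim$ do not depend on any parameter of the algorithm.

## 2. The Proposed Algorithm

**Assumption 1 (Mixing matrix)** *The matrix $\mathbf W$ is symmetric, $w_{ij}=0$ for distinct nonadjacent nodes, $\mathbf W\mathbf 1=\mathbf 1$, and its other $n-1$ eigenvalues lie in $(-1,1)$.*

Let $\kappa_g$ be the ratio of the largest to the smallest nonzero eigenvalue of $\mathbf I-\mathbf W$.

Every communicated variable is stored as a *pair* $\mathsf A=(\mathbf A,\hat{\mathbf A})$. The row $a_i$ is private, while its public copy $\hat a_i$ is known to node $i$ and its neighbors. Linear combinations of pairs therefore require no communication. The *defect* of a pair is the seminorm given by

$$|\mathsf A|^2=\|\Pi\mathbf A\|^2+\|\mathbf A-\hat{\mathbf A}\|^2 .$$

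The procedure $\mathrm{MIX}(\mathsf A,\delta)$ of Section 2.1 preserves $\bar a$ and shrinks the expected squared defect by the factor $\delta$.

Let $\kappa_f=L/\mu$, with $L$ and $\mu$ as in Section 3. Given $\gamma\in(0,\frac14]$, we use parameters satisfying

$$\tau=\frac{\gamma}{\sqrt{\kappa_f}},\quad\eta=\frac{2\tau}\mu,\quad\rho=\frac\tau4,\quad\omega=1+\rho,\quad\tau\le\beta\le\frac12,\quad\theta=\frac1{4T},\tag{3}$$

where the epoch length $T$ is an integer in $[1,1/\tau]$. The snapshot is $\mathsf H^k=\mathsf Y^0$ for $k<T$. Afterwards it is a weighted average over the previous epoch:

$$\mathsf H^k=\frac{\sum_{t=0}^{T-1}\omega^t\,\mathsf Y^{(j-1)T+t}}{\sum_{t=0}^{T-1}\omega^t}\qquad\text{for }jT\le k<(j+1)T,\ j\ge1.\tag{4}$$

---

**Algorithm 1** Prox-ACT

**Input:** a common point $x^0$, parameters (3), batch sizes $b_k$, accuracies $\delta_k$.

**Initialize:** $\mathsf Y^0=\mathsf Z^0=(x^0,x^0)$, $\mathbf U^0=x^0$, $\mathsf S^{-1}=(\mathbf 0,\mathbf 0)$, $\mathbf G^{-1}=\mathbf 0$.

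**For** $k=0,\dots,K-1$:

1. $\mathbf X^k=(1-\tau-\theta)\mathbf Y^k+\theta\mathbf H^k+\tau\mathbf Z^k$
2. Compute $\mathbf G^k$ as in Section 2.2
3. $\mathsf S^k=\mathrm{MIX}\big((\mathbf S^{k-1}+\mathbf G^k-\mathbf G^{k-1},\ \hat{\mathbf S}^{k-1}),\delta_k\big)$
4. $\mathbf V^k=\frac1{1+\tau}\big((1-\beta)\mathbf Z^k+\beta\mathbf U^k+\tau\mathbf X^k-\eta\mathbf S^k\big)$
5. $\mathbf P^{k+1}=\mathrm{prox}_{\frac\eta{1+\tau}r}(\mathbf V^k)$
6. $\mathsf Z^{k+1}=\mathrm{MIX}\big((\mathbf P^{k+1},\hat{\mathbf Z}^k),\delta_k\big)$
7. $\mathsf Y^{k+1}=\mathrm{MIX}\big((1-\tau-\theta)\mathsf Y^k+\theta\mathsf H^k+\tau\mathsf Z^{k+1},\delta_k\big)$
8. $\mathbf U^{k+1}=(1-\beta)\mathbf U^k+\beta\mathbf Z^{k+1}$

**Output:** $\mathbf P^K$.

---

Line 7 applies the momentum step to the public copies as well. Neighbors can thus predict this step, and it adds no new quantity to be compressed.

### 2.1 Accelerated Compressed Averaging

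**Assumption 2 (Unbiased compression operator)** *For some $C\ge0$ and all $v$, $\mathbb E\mathcal Q(v)=v$ and $\mathbb E\|\mathcal Q(v)-v\|^2\le C\|v\|^2$. Each round uses fresh randomness.*

Splitting into bias and variance gives

$$\mathbb E\Big\|v-\frac{\mathcal Q(v)}{1+C}\Big\|^2\le\frac{C^2+C}{(1+C)^2}\|v\|^2=\Big(1-\frac1{1+C}\Big)\|v\|^2.\tag{5}$$

Let $\mathbf B=(\mathbf I-\mathbf W)/(2\lambda_{\max}(\mathbf I-\mathbf W))$ and $t_0=\lceil5\sqrt{\kappa_g}\rceil$.

---

**Procedure** $\mathrm{MIX}(\mathsf A,\delta)$

Run the following pass $\lceil\log_2(1/\delta)\rceil$ times and return $\mathsf A$.

1. Set $\mathbf A^0=\mathbf A$, $\mathbf M^0=\mathbf 0$, $\hat{\mathbf R}=\hat{\mathbf A}$.
2. For $t=0,\dots,t_0-1$:
   - set $\mathbf R^t=\mathbf A^t+\mathbf M^t$;
   - for $\lceil5(1+C)\rceil$ rounds, send $\mathcal Q(\mathbf R^t-\hat{\mathbf R})$ and add $\frac1{1+C}$ times this message to $\hat{\mathbf R}$;
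   - set $\hat{\mathbf R}^t=\hat{\mathbf R}$, $\ \mathbf M^{t+1}=\mathbf M^t-\mathbf B\hat{\mathbf R}^t$, $\ \mathbf A^{t+1}=\mathbf A^t+\mathbf M^{t+1}$.
3. Replace $\mathsf A$ by $\frac1{t_0}\sum_{t<t_0}(\mathbf R^t,\hat{\mathbf R}^t)$.

---

Each step compresses only to constant relative accuracy. This suffices because the recursion dissipates energy in proportion to the squared movement of $\mathbf R^t$, and the same movement drives the compression error.

**Lemma 1 (Compressed averaging)** *Let Assumptions 1 and 2 hold and $0<\delta\le\frac12$. Then $\mathsf A'=\mathrm{MIX}(\mathsf A,\delta)$ satisfies $\bar a'=\bar a$ and $\mathbb E|\mathsf A'|^2\le\delta|\mathsf A|^2$. It uses at most $36(1+C)\sqrt{\kappa_g}\lceil\log_2(1/\delta)\rceil$ rounds.*

**Proof** The round count is immediate, and it suffices to treat one pass with $\delta=\frac12$. Every $\mathbf M^t$ has zero average, so $\bar a'=\bar a$. On matrices with zero average, put $\|\mathbf M\|_*^2=\langle\mathbf M,\mathbf B^\dagger\mathbf M\rangle\ge2\|\mathbf M\|^2$, where $\mathbf B^\dagger$ is the pseudo-inverse. Define

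$$\mathbf\Xi^t=\hat{\mathbf R}^t-\mathbf R^t,\qquad\mathbf J^t=\mathbf M^{t+1}-\mathbf M^t,$$

$$d_t=\|\mathbf M^t\|^2+\|\mathbf J^t\|^2,\qquad\Phi_t=\|\mathbf M^t\|_*^2+\|\Pi\mathbf A^t\|^2 .$$

The update gives $\langle\mathbf J^t,\mathbf B^\dagger\mathbf M^{t+1}\rangle=-\langle\Pi\mathbf A^t+\mathbf M^t+\mathbf\Xi^t,\mathbf M^{t+1}\rangle$. We substitute the identities

$$\begin{aligned}2\langle\mathbf J^t,\mathbf B^\dagger\mathbf M^{t+1}\rangle&=\|\mathbf M^{t+1}\|_*^2-\|\mathbf M^t\|_*^2+\|\mathbf J^t\|_*^2,\\2\langle\Pi\mathbf A^t+\mathbf M^t,\mathbf M^{t+1}\rangle&=\|\Pi\mathbf A^{t+1}\|^2-\|\Pi\mathbf A^t\|^2+\|\mathbf M^t\|^2-\|\mathbf J^t\|^2 .\end{aligned}$$

Together with $\|\mathbf M^{t+1}\|^2\le2d_t$ and Young's inequality, they give

$$\Phi_{t+1}-\Phi_t\le-d_t-2\langle\mathbf\Xi^t,\mathbf M^{t+1}\rangle\le-\tfrac12d_t+4\|\mathbf\Xi^t\|^2 .$$

With $\Gamma=\sum_{t<t_0}\mathbb E\|\mathbf\Xi^t\|^2$, summation yields

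$$\mathbb E\Phi_{t_0}+\tfrac12\sum_{t<t_0}\mathbb Ed_t\le\|\Pi\mathbf A\|^2+4\Gamma.\tag{6}$$

By (5), each compression loop shrinks the expected squared residual by a factor of at most $e^{-5}<1/148$. The residual entering step $t+1$ is $\mathbf R^{t+1}-\hat{\mathbf R}^t=\mathbf M^t+2\mathbf J^t-\mathbf\Xi^t$, whose squared norm is at most $6(d_t+\|\mathbf\Xi^t\|^2)$. Hence (6) implies

$$148\Gamma\le\|\mathbf A-\hat{\mathbf A}\|^2+6\big(2\|\Pi\mathbf A\|^2+9\Gamma\big).$$

Thus $\Gamma\le|\mathsf A|^2/7$ and $\mathbb E\Phi_{t_0}\le2|\mathsf A|^2$.

Summing the updates of $\mathbf M$ shows that $\Pi\hat{\mathbf A}'=-\mathbf B^\dagger\mathbf M^{t_0}/t_0$. Since $\lambda_{\max}(\mathbf B^\dagger)=2\kappa_g$, we get $\mathbb E\|\Pi\hat{\mathbf A}'\|^2\le\frac4{25}|\mathsf A|^2$. Convexity gives $\mathbb E\|\mathbf A'-\hat{\mathbf A}'\|^2\le\Gamma/t_0\le\frac1{35}|\mathsf A|^2$. Therefore

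$$\mathbb E|\mathsf A'|^2\le2\,\mathbb E\|\Pi\hat{\mathbf A}'\|^2+3\,\mathbb E\|\mathbf A'-\hat{\mathbf A}'\|^2\le\big(\tfrac8{25}+\tfrac3{35}\big)|\mathsf A|^2\le\tfrac12|\mathsf A|^2.\qquad\blacksquare$$

**Remark 2** *Our upper bounds use the compressor only through (5). They therefore also hold when $\mathcal Q/(1+C)$ is replaced by a biased compressor with the same contraction factor, such as Top-$k$. The compressors at different nodes need not be independent.*

### 2.2 Stochastic Gradient Oracle

At iteration $k$, each node draws $b_k$ independent samples, independently of the other nodes and of the past. Let $\nabla F_k(\cdot)$ be the matrix of the resulting mini-batch gradients. With $\tilde{\mathbf G}^k$ from Table 1, set $\mathbf G^0=\tilde{\mathbf G}^0$ and, for $k\ge1$,

$$\mathbf G^k=(1-\beta)\big(\mathbf G^{k-1}+\nabla F_k(\mathbf X^k)-\nabla F_k(\mathbf X^{k-1})\big)+\beta\tilde{\mathbf G}^k.\tag{7}$$

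| The general setting | The finite-sum setting |
|---|---|
| $\tilde{\mathbf G}^k=\nabla F_k(\mathbf X^k)$ | $\tilde{\mathbf G}^k=\nabla F_k(\mathbf X^k)-\nabla F_k(\mathbf H^k)+\nabla F(\mathbf H^k)$ |

Table 1: The unbiased part of the estimator. The full gradient $\nabla F(\mathbf H^k)$ is computed once per epoch.

The error $\mathbf E^k=\mathbf G^k-\nabla F(\mathbf X^k)$ obeys

$$\mathbf E^k=(1-\beta)\mathbf E^{k-1}+\mathbf N^k,\qquad\mathbf E^{-1}=\mathbf 0,\tag{8}$$

where $\mathbf N^k$ is $\mathbf G^k$ minus its conditional mean given the earlier iterations. The rows of $\mathbf N^k$ are conditionally independent and centered.

The reason for using (7) is that local noise has $n$ times the variance of averaged noise. Removing this excess by gossip alone would cost a factor $\log n$ in communication. In (7), the noise of $\tilde{\mathbf G}^k$ is scaled by $\beta$ before it enters the network. The price is that errors stay correlated for about $1/\beta$ iterations. The anchor $\mathbf U^k$ moves on the same time scale and absorbs this correlation, as Step 2 in the proof of Lemma 4 shows.

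## 3. Assumptions on Regularity

The next two assumptions are those of Li et al. (2021).

**Assumption 3 (Variance at the solution)** *In the general stochastic setting, the stochastic gradients are unbiased and $\frac1n\sum_i\mathbb E\|\nabla f_i(x^*,\xi_i)-\nabla f_i(x^*)\|^2\le\sigma^2$.*

**Assumption 4 (Strong convexity and smoothness)** *Each $f_i$ is differentiable and $\mu$-strongly convex, and for all $x,y$,*

$$\mathbb E\|\nabla f_i(x,\xi_i)-\nabla f_i(y,\xi_i)\|^2\le2LD_{f_i}(x,y).$$

In the finite-sum setting, this inequality holds whenever every $f_{ij}$ is convex and $L$-smooth.

Define $\mathrm d(\mathbf X,\mathbf Y)^2=\frac1n\sum_i\mathbb E_{\xi_i}\|\nabla f_i(x_i,\xi_i)-\nabla f_i(y_i,\xi_i)\|^2$. The function $\mathrm d$ is symmetric and satisfies the triangle inequality. Moreover,

$$\|\nabla F(\mathbf X)-\nabla F(\mathbf Y)\|^2\le\mathrm d(\mathbf X,\mathbf Y)^2\le2LD_F(\mathbf X,\mathbf Y)\le L^2\|\mathbf X-\mathbf Y\|^2.\tag{9}$$

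The first two inequalities are Jensen's inequality and Assumption 4. Symmetrizing them shows that $\nabla F$ is $L$-Lipschitz, which gives the third.

We measure the initial error by

$$\Delta_0=\frac{D_f(x^0,x^*)}\mu+\frac{\|\nabla F(x^0)\|^2}{\mu L}\ \ge\ \frac12\|x^0-x^*\|^2.\tag{10}$$

Throughout, $0<\epsilon\le\Delta_0/2$ and $\Lambda=\log(\Delta_0/\epsilon)$.

## 4. Convergence Analysis

We first prove two lemmas common to both settings, assuming (3) and Assumptions 1–4. All iterates have finite second moments, by induction from (5), (9) and Assumption 3. We repeatedly use the identities $\eta^2L=4\gamma^2/\mu$ and $\eta L\tau=2\gamma^2$. Put

$$\phi(y)=\tfrac4\mu D_f(y,x^*),\qquad\zeta_k=\|\bar z^k-x^*\|^2,$$

$$\mathcal D_k=\|\bar z^{k+1}-\bar z^k\|^2+\tfrac1\mu\big[D_F(\bar y^k,\mathbf X^k)+\theta D_F(\bar h^k,\mathbf X^k)+\tau D_F(x^*,\mathbf X^k)\big].$$

**Lemma 3 (One-step progress)** *For every $k\ge0$,*

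$$\begin{aligned}&\phi(\bar y^{k+1})+(1+\tau)\zeta_{k+1}+\beta\|\bar z^{k+1}-\bar u^k\|^2+\tfrac14\mathcal D_k\\&\quad\le(1-\tau-\theta)\phi(\bar y^k)+\theta\phi(\bar h^k)+(1-\beta)\zeta_k+\beta\|\bar u^k-x^*\|^2\\&\qquad-2\eta\langle\bar e^k,\bar z^{k+1}-x^*\rangle+\|\Pi\mathbf V^k\|^2+\tau^{-2}\|\Pi\mathbf X^k\|^2 .\end{aligned}\tag{11}$$

**Proof** MIX preserves averages. Hence $\bar s^k=\bar g^k$, $\bar z^{k+1}=\bar p^{k+1}$ and

$$\bar y^{k+1}=(1-\tau-\theta)\bar y^k+\theta\bar h^k+\tau\bar z^{k+1}=\bar x^k+\tau(\bar z^{k+1}-\bar z^k).\tag{12}$$

(i) Let $g^*=\nabla f(x^*)$. The map $y\mapsto D_f(y,x^*)-D_F(y,\mathbf X^k)$ is affine on $\mathbb R^p$ with gradient $\bar g^k-\bar e^k-g^*$. Evaluating it at (12) and multiplying by $4/\mu$ gives

$$\begin{aligned}\phi(\bar y^{k+1})={}&(1-\tau-\theta)\phi(\bar y^k)+\theta\phi(\bar h^k)+2\eta\langle\bar g^k-\bar e^k-g^*,\bar z^{k+1}-x^*\rangle+\tfrac4\mu D_F(\bar y^{k+1},\mathbf X^k)\\&-\tfrac4\mu\big[(1-\tau-\theta)D_F(\bar y^k,\mathbf X^k)+\theta D_F(\bar h^k,\mathbf X^k)+\tau D_F(x^*,\mathbf X^k)\big].\end{aligned}$$

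By (9) and (12),

$$\tfrac4\mu D_F(\bar y^{k+1},\mathbf X^k)\le2\gamma^2\big(\|\bar z^{k+1}-\bar z^k\|^2+\tau^{-2}\|\Pi\mathbf X^k\|^2\big).$$

(ii) Let $\eta'=\eta/(1+\tau)$. We have $(v_i^k-p_i^{k+1})/\eta'\in\partial r(p_i^{k+1})$ and $-g^*\in\partial r(x^*)$. Monotonicity of $\partial r$, averaged over the nodes, gives

$$0\le\langle\bar v^k-\bar z^{k+1}+\eta'g^*,\bar z^{k+1}-x^*\rangle+\langle\Pi\mathbf V^k-\Pi\mathbf P^{k+1},\Pi\mathbf P^{k+1}\rangle .$$

The last term is at most $\frac14\|\Pi\mathbf V^k\|^2$. Multiply by $2(1+\tau)$, insert line 4, and use $2\langle a-b,b-c\rangle=\|a-c\|^2-\|b-c\|^2-\|a-b\|^2$. After dropping $-\tau\|\bar x^k-\bar z^{k+1}\|^2$, we obtain

$$\begin{aligned}2\eta\langle\bar g^k-g^*,\bar z^{k+1}-x^*\rangle\le{}&(1-\beta)\zeta_k+\beta\|\bar u^k-x^*\|^2+\tau\|\bar x^k-x^*\|^2-(1+\tau)\zeta_{k+1}\\&-(1-\beta)\|\bar z^{k+1}-\bar z^k\|^2-\beta\|\bar z^{k+1}-\bar u^k\|^2+\|\Pi\mathbf V^k\|^2 .\end{aligned}$$

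(iii) Substitute (ii) into (i). Strong convexity gives $\tau\|\bar x^k-x^*\|^2\le\frac{2\tau}\mu D_F(x^*,\mathbf X^k)$. Since $1-\beta-2\gamma^2\ge\frac14$ and $1-\tau-\theta\ge\frac12$, inequality (11) follows. ∎

Fix $K\ge1$ and write $\Sigma[a_k]=\sum_{k=0}^{K-1}\omega^k\,\mathbb Ea_k$. Three rules hold for nonnegative sequences with $a_{-1}=0$.

- **(S1)** $\Sigma[a_{k-1}]\le\omega\Sigma[a_k]$.
- **(S2)** If $\mathbb Ea_k\le(1-\beta)\mathbb Ea_{k-1}+\mathbb Ea_k'$ for $k\ge0$, then $\Sigma[a_k]\le\frac1{\beta-\rho}\Sigma[a_k']\le\frac4{3\beta}\Sigma[a_k']$.
- **(S3)** If $\psi\ge0$ is convex, then $\Sigma[\psi(\mathsf H^k)]\le\omega^T\big(T\psi(\mathsf Y^0)+\Sigma[\psi(\mathsf Y^k)]\big)$. Also $\omega^T\le1+2\rho T\le\frac32$.

Rule (S1) is an index shift. Rule (S2) follows from (S1) and $1-\omega(1-\beta)\ge\beta-\rho$. For (S3), apply Jensen's inequality to (4). It bounds the weighted sum of $\psi(\mathsf H^k)$ over epoch $j\ge1$ by $\omega^T$ times the weighted sum of $\psi(\mathsf Y^k)$ over epoch $j-1$. The bound on $\omega^T$ uses $\rho T\le\frac14$.

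The total dissipation and the total defect are

$$\mathcal A=\Sigma[\mathcal D_k],\qquad\mathcal B=\Sigma\big[|\mathsf Z^{k+1}|^2+\tau^{-2}|\mathsf Y^{k+1}|^2+\eta^2|\mathsf S^k|^2\big].$$

**Lemma 4 (The key inequality)** *With the convention $\mathbf X^{-1}=\mathbf X^0$,*

$$\Sigma\big[|\mathsf Z^k|^2+\|\Pi\mathbf V^k\|^2+\tau^{-2}\big(|\mathsf Y^k|^2+|\mathsf H^k|^2+\|\Pi\mathbf X^k\|^2\big)\big]\lesssim\mathcal B,\tag{13}$$

$$\eta^2\Sigma\big[\mathrm d(\mathbf X^k,\mathbf X^{k-1})^2\big]\lesssim\gamma^2(\mathcal A+\mathcal B).\tag{14}$$

*Moreover, there is an absolute constant $\delta_*\in(0,\frac12]$ such that, if $\delta_*\ge\delta_0\ge\delta_1\ge\dots>0$, then*

$$\omega^K\mathbb E\|\mathbf P^K-x^*\|^2+\mathcal A+\mathcal B\lesssim\Delta_0+\eta^2\Sigma\big[\alpha_k\|\mathbf N^k\|^2\big],\qquad\alpha_k=\frac1{n\beta^2}+\delta_k.\tag{15}$$

**Proof**

**Step 1: Disagreement and increments.** The pairs $\mathsf Z^0$ and $\mathsf Y^0$ have zero defect. So (S1) and (S3) bound the terms of (13) in $\mathsf Z^k$, $\mathsf Y^k$ and $\mathsf H^k$. Line 1 then bounds the term in $\mathbf X^k$. By convexity, line 8 and (S2), we have $\Sigma[\|\Pi\mathbf U^k\|^2]\lesssim\Sigma[|\mathsf Z^k|^2]$. Line 4 now bounds the term in $\mathbf V^k$, which proves (13).

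For $k\ge1$, apply the triangle inequality through $\bar y^k$, followed by (9) and (12):

$$\mathrm d(\mathbf X^k,\mathbf X^{k-1})^2\le4LD_F(\bar y^k,\mathbf X^k)+2L^2\tau^2\big(\|\bar z^k-\bar z^{k-1}\|^2+\tau^{-2}\|\Pi\mathbf X^{k-1}\|^2\big).$$

Multiplying by $\eta^2$ and summing proves (14).

**Step 2: Correlated noise.** Let

$$c_k=\mathbb E\langle\bar e^k,\bar u^k-x^*\rangle,\qquad c_k'=\mathbb E\langle\bar e^k,\bar z^{k+1}-\bar u^k\rangle .$$

The point $\bar u^k$ is fixed before the samples of iteration $k$ are drawn. Hence (8) and line 8 give $c_0=0$ and $c_k=(1-\beta)(c_{k-1}+\beta c_{k-1}')$. By (S1) and (S2), $\Sigma[|c_k|]\le\frac43\omega\Sigma[|c_k'|]\le2\Sigma[|c_k'|]$.

Independence across nodes gives $\mathbb E\|\bar e^k\|^2=(1-\beta)^2\mathbb E\|\bar e^{k-1}\|^2+\frac1n\mathbb E\|\mathbf N^k\|^2$. Young's inequality and (S2) therefore yield

$$\begin{aligned}-2\eta\Sigma[\langle\bar e^k,\bar z^{k+1}-x^*\rangle]&\le6\eta\Sigma[|c_k'|]\le\beta\Sigma[\|\bar z^{k+1}-\bar u^k\|^2]+\frac{9\eta^2}\beta\Sigma[\|\bar e^k\|^2]\\&\le\beta\Sigma[\|\bar z^{k+1}-\bar u^k\|^2]+\frac{12\eta^2}{n\beta^2}\Sigma[\|\mathbf N^k\|^2].\end{aligned}$$

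The first term on the right is exactly the anchor term on the left of (11).

**Step 3: Summation.** Apply $\Sigma$ to (11). An index shift, (S3) and $\theta(\omega^T-1)\le\rho/2$ give

$$\begin{aligned}\Sigma[\phi(\bar y^{k+1})]&\ge(1-\rho)\Sigma[\phi(\bar y^k)]-\phi(x^0),\\\Sigma[(1-\tau-\theta)\phi(\bar y^k)+\theta\phi(\bar h^k)]&\le(1-\rho)\Sigma[\phi(\bar y^k)]+\phi(x^0).\end{aligned}$$

Next, $(1+\tau)/\omega\ge1+2\rho$, and $\|\bar u^k-x^*\|^2\le(1-\beta)\|\bar u^{k-1}-x^*\|^2+\beta\zeta_k$ for $k\ge1$. Using (S2) and $\beta^2/(\beta-\rho)\le\beta+2\rho$, we get

$$\begin{aligned}(1+\tau)\Sigma[\zeta_{k+1}]&\ge(1+2\rho)\big(\Sigma[\zeta_k]+\omega^K\mathbb E\zeta_K-\zeta_0\big),\\\Sigma[(1-\beta)\zeta_k+\beta\|\bar u^k-x^*\|^2]&\le(1+2\rho)\Sigma[\zeta_k]+2\zeta_0 .\end{aligned}$$

The sums of $\phi(\bar y^k)$ and of $\zeta_k$ thus cancel. With Step 2, (10) and (13), what remains is

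$$\omega^K\mathbb E\zeta_K+\mathcal A\lesssim\Delta_0+\mathcal B+\frac{\eta^2}{n\beta^2}\Sigma[\|\mathbf N^k\|^2].\tag{16}$$

**Step 4: Defects.** All nodes apply the same nonexpansive proximal map, so

$$\|\Pi\mathbf P^{k+1}\|\le\|\mathbf P^{k+1}-\mathrm{prox}_{\eta'r}(\bar v^k)\|\le\|\Pi\mathbf V^k\|.$$

Also $\mathbf P^{k+1}-\hat{\mathbf Z}^k=\Pi\mathbf P^{k+1}+(\bar z^{k+1}-\bar z^k)-\Pi\mathbf Z^k+(\mathbf Z^k-\hat{\mathbf Z}^k)$. Applying Lemma 1 conditionally to lines 6, 7 and 3 gives

$$\begin{aligned}\mathbb E|\mathsf Z^{k+1}|^2&\lesssim\delta_k\,\mathbb E\big[\|\Pi\mathbf V^k\|^2+\|\bar z^{k+1}-\bar z^k\|^2+|\mathsf Z^k|^2\big],\\\mathbb E|\mathsf Y^{k+1}|^2&\lesssim\delta_k\,\mathbb E\big[|\mathsf Y^k|^2+|\mathsf H^k|^2+\tau^2|\mathsf Z^{k+1}|^2\big],\\\mathbb E|\mathsf S^k|^2&\lesssim\delta_k\,\mathbb E\big[|\mathsf S^{k-1}|^2+\|\mathbf G^k-\mathbf G^{k-1}\|^2\big].\end{aligned}$$

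Here $\mathbf G^0-\mathbf G^{-1}=\nabla F(x^0)+\mathbf N^0$, and $\eta^2\|\nabla F(x^0)\|^2\le\Delta_0$. For $k\ge1$,

$$\mathbf G^k-\mathbf G^{k-1}=\nabla F(\mathbf X^k)-\nabla F(\mathbf X^{k-1})-\beta\mathbf E^{k-1}+\mathbf N^k .$$

Since $\delta_k$ is nonincreasing, (8) lets us apply (S2) to $\delta_k\|\mathbf E^k\|^2$. This gives $\beta^2\Sigma[\delta_k\|\mathbf E^{k-1}\|^2]\lesssim\Sigma[\delta_k\|\mathbf N^k\|^2]$. Now sum the three defect bounds with weights $1,\tau^{-2},\eta^2$. By (S1), (9), (13) and (14),

$$\mathcal B\lesssim\delta_*(\mathcal A+\mathcal B)+\Delta_0+\eta^2\Sigma[\delta_k\|\mathbf N^k\|^2].\tag{17}$$

Finally, $\|\mathbf P^K-x^*\|^2\le\zeta_K+\|\Pi\mathbf V^{K-1}\|^2$, and $\omega^K\mathbb E\|\Pi\mathbf V^{K-1}\|^2\lesssim\mathcal B$ by (13). So (16) and (17) give (15) with an additional term $\delta_*(\mathcal A+\mathcal B)$ on the right. The hidden constant is absolute, so a sufficiently small absolute $\delta_*$ lets us absorb this term on the left. ∎

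### 4.1 The General Stochastic Setting

Let $\nu=\max\{1,n/\kappa_f\}$ and $s=\sigma^2/(n\mu^2\epsilon)$.

**Theorem 5 (General stochastic setting)** *Under Assumptions 1–4, let $\gamma$ be a sufficiently small absolute constant. Choose $T=1$, $\beta=\frac12\sqrt{\nu/n}$, $b_0=1+\lceil s\rceil$, and*

$$b_k=\Big\lceil\frac{\sqrt{\kappa_f}}n+\frac{s\,\omega^{(k-K)/2}}{\sqrt{\kappa_f}}\Big\rceil\quad(k\ge1),\qquad\delta_k=\delta_*\min\Big\{1,\frac{\omega^{(K-k)/4}}\nu\Big\}.$$

*Then $\mathbb E\|\mathbf P^K-x^*\|^2\le c\,\omega^{-K}\Delta_0+\epsilon/2$ for an absolute constant $c$. Accuracy $\epsilon$ is reached with*

$$\mathcal O\Big((1+C)\sqrt{\kappa_f\kappa_g}\,\big(\Lambda+\log^2\nu\big)\Big)\ \text{ rounds and}$$

$$\mathcal O\Big(\Big(\sqrt{\kappa_f}+\frac{\kappa_f}n\Big)\Lambda+\frac{\sigma^2}{n\mu^2\epsilon}\Big)\ \text{ stochastic gradients per node.}$$

**Proof**

**Parameter feasibility.** We have $\frac1{2\sqrt{\kappa_f}}\le\beta\le\frac12$, so (3) holds and $\tau/\beta\le2\gamma$. The sequence $\delta_k$ is nonincreasing. The definitions also give

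$$\alpha_k\le5,\qquad\alpha_k\beta^2\le\frac2n\min\{\nu,\omega^{(K-k)/4}\},\qquad\frac\nu{nb_k}\le\frac1{\sqrt{\kappa_f}}\quad(k\ge1).$$

**Convergence.** A one-sample gradient at $\mathbf X$ has variance at most $2\mathrm d(\mathbf X,x^*)^2+2\sigma^2$. Hence $\mathbb E\|\mathbf N^0\|^2\lesssim(LD_f(x^0,x^*)+\sigma^2)/b_0$. For $k\ge1$, (7) and (9) give

$$\mathbb E\|\mathbf N^k\|^2\lesssim\frac1{b_k}\mathbb E\big[\mathrm d(\mathbf X^k,\mathbf X^{k-1})^2+\beta^2LD_F(x^*,\mathbf X^k)+\beta^2\sigma^2\big].$$

We bound the contribution of each term to the right side of (15), using $\eta^2\sigma^2/n=4\tau^2s\epsilon$.

- The increments contribute $\lesssim\gamma^2(\mathcal A+\mathcal B)$, by (14).
- The Bregman terms contribute $\lesssim\gamma\mathcal A$, because $\eta^2L/\sqrt{\kappa_f}=4\gamma\tau/\mu$.
- The terms in $\sigma^2$ with $k\ge1$ contribute $\lesssim\tau^2\sqrt{\kappa_f}\,\epsilon\,\omega^K\sum_{k<K}\omega^{-(K-k)/4}\lesssim\gamma\epsilon\omega^K$.
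- The term $k=0$ contributes $\lesssim\Delta_0+(\tau/\beta)^2\epsilon\,\omega^{K/4}\lesssim\Delta_0+\gamma\epsilon\omega^K$.

Therefore

$$\omega^K\mathbb E\|\mathbf P^K-x^*\|^2+\mathcal A+\mathcal B\lesssim\Delta_0+\gamma(\mathcal A+\mathcal B)+\gamma\epsilon\omega^K,$$

and a sufficiently small absolute $\gamma$ gives the error bound.

**Complexity.** It suffices to take $K=\mathcal O(\sqrt{\kappa_f}\Lambda)$. The quantity $\log(\delta_*/\delta_k)$ is at most $\log\nu$, and it is nonzero for only $\mathcal O(\sqrt{\kappa_f}\log\nu)$ indices $k<K$. Lemma 1 then gives the number of rounds. Each node evaluates at most $2\sum_kb_k=\mathcal O(K(1+\sqrt{\kappa_f}/n)+s)$ gradients. ∎

### 4.2 Finite-sum Setting with Variance Reduction

For finite sums, constant batch sizes and a constant mixing accuracy suffice. The next theorem is our main result.

**Theorem 6 (Finite-sum setting)** *Under Assumptions 1, 2 and 4, let $\gamma$ be a sufficiently small absolute constant. Choose*

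$$T=\big\lceil\min\{\sqrt{\kappa_f},\sqrt{mn}\}\big\rceil,\qquad\beta=\sqrt\theta,\qquad b_k=b=\lceil T/n\rceil,\qquad\delta_k=\delta_*.$$

*Then, for an absolute constant $c$ and every $K\ge1$,*

$$\frac1n\sum_{i=1}^n\mathbb E\|p_i^K-x^*\|^2\le c\Big(1+\frac\gamma{4\sqrt{\kappa_f}}\Big)^{-K}\Delta_0 .$$

*Accuracy $\epsilon$ is reached with $\mathcal O(\sqrt{\kappa_f}\Lambda)$ proximal steps per node,*

$$\mathcal O\big((1+C)\sqrt{\kappa_f\kappa_g}\,\Lambda\big)\ \text{ rounds, and}$$

$$\mathcal O\Big(\Big(m+\sqrt{\frac{m\kappa_f}n}+\sqrt{\kappa_f}\Big)\Lambda\Big)\ \text{ component gradients per node.}$$

**Proof**

**Parameter feasibility.** We have $T\le2\sqrt{\kappa_f}\le1/\tau$ and $\tau^2\le\theta\le\frac14$, so (3) holds. Also $\alpha_k/b\le4T/(nb)+1\le5$.

**Linear convergence.** Since $\mathbf X^0=\mathbf H^0$, we have $\mathbf N^0=\mathbf 0$. For $k\ge1$, bounding the variance of (7) by second moments and using $\beta^2=\theta$ gives

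$$\mathbb E\|\mathbf N^k\|^2\le\frac2b\,\mathbb E\big[\mathrm d(\mathbf X^k,\mathbf X^{k-1})^2+\theta\,\mathrm d(\mathbf X^k,\mathbf H^k)^2\big].$$

The triangle inequality through $\bar h^k$ and (9) give

$$\eta^2\theta\,\mathrm d(\mathbf X^k,\mathbf H^k)^2\le\frac{16\gamma^2}\mu\theta D_F(\bar h^k,\mathbf X^k)+8\gamma^4\tau^{-2}\|\Pi\mathbf H^k\|^2 .$$

By (13) and (14), it follows that $\eta^2\Sigma[\alpha_k\|\mathbf N^k\|^2]\lesssim\gamma^2(\mathcal A+\mathcal B)$. For a sufficiently small absolute $\gamma$, this term is absorbed by the left side of (15). Hence $\omega^K\mathbb E\|\mathbf P^K-x^*\|^2\lesssim\Delta_0$.

**Complexity.** It suffices to take $K=\mathcal O(\sqrt{\kappa_f}\Lambda)$. Each iteration calls MIX three times with constant accuracy, so Lemma 1 gives the number of rounds. Each node evaluates at most

$$m\lceil K/T\rceil+3bK\le m+\frac{mK}T+3K+\frac{3TK}n$$

component gradients. The claim follows from $1/T\le\kappa_f^{-1/2}+(mn)^{-1/2}$ and $T\le2\sqrt{mn}$. ∎

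**Remark 7** *Since $2\sqrt{\kappa_f\kappa_g}\le\kappa_f+\kappa_g$ and $2\sqrt{m\kappa_f}\le m+\kappa_f$, neither cost ever exceeds the order of (2). The round bound is smaller by a factor of order at least $\sqrt{C\kappa_f\kappa_g}$ and does not depend on $m$. The gradient bound depends on neither $C$ nor $\kappa_g$.*

### 4.3 Connection with Existing Algorithms

Table 2 compares the finite-sum guarantees for common constants $L$ and $\mu$. All inner communication rounds are counted.

| Algorithm | $r\ne0$ | Compression | Rounds | Gradients per node |
|---|---|---|---|---|
| Prox-LEAD SAGA (Li et al., 2021) | ✓ | ✓ | $(1+C)(\kappa_f+\kappa_g+\sqrt C\kappa_f\kappa_g)+m$ | same as rounds |
| OPAPC (Kovalev et al., 2020) | ✗ | ✗ | $\sqrt{\kappa_f\kappa_g}$ | $m\sqrt{\kappa_f}$ |
| Ye and Chang (2023) | ✓ | ✗ | $\sqrt{\kappa_f\kappa_g}$ | $m\sqrt{\kappa_f}$ |
| Acc-VR-EXTRA (Li et al., 2020) | ✗ | ✗ | $\sqrt{\kappa_f\kappa_g}$ | $m+\sqrt{m\kappa_f}$ |
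| CESAR (Liu et al., 2024) | ✗ | ✗ | $\sqrt{\kappa_f\kappa_g}$ times logarithms | $m+\sqrt{m\kappa_f/n}$ on average |
| **Prox-ACT (Theorem 6)** | ✓ | ✓ | $(1+C)\sqrt{\kappa_f\kappa_g}$ | $m+\sqrt{m\kappa_f/n}+\sqrt{\kappa_f}$ |

Table 2: Complexities, omitting absolute constants and one factor $\log(1/\epsilon)$.

CESAR is not dominated in every respect. It works with global condition numbers, and it lets nodes idle, so its average count has no term $\sqrt{\kappa_f}$. Theorem 8 shows that this term is necessary when parallel gradient steps are counted.

One could try to add compression to a method such as CESAR by substituting Ascent-gossip for its averaging step. That route incurs one logarithm from accurate compression and another from accurate averaging. Lemma 1 avoids the first, and the estimator (7) with the anchor avoids the second.

## 5. Lower Bounds

Let $r=0$ and $x^0=0$. A coordinate becomes *active* at a node once it is nonzero in a gradient computed there or in a message received there. A possibly randomized algorithm is *zero-respecting* if every vector that a node queries, compresses or outputs is supported on that node's active coordinates. In one *gradient step*, each node evaluates at most one component gradient.

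On the instances below, Prox-LEAD and Prox-ACT are zero-respecting. The construction combines the chain of Nesterov (2004), the path splitting of Scaman et al. (2017), the sparsifier argument of Huang et al. (2022), and the block structure of Lan and Zhou (2018).

**Theorem 8 (Lower bounds)** *There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for all $\kappa_f\ge2$, $m\ge1$ and $0<\varepsilon\le\varepsilon_0$. Consider zero-respecting algorithms whose output satisfies $\mathbb E\|\mathbf X-x^*\|^2\le\varepsilon\Delta_0$.*

*(i) For all $C\ge0$ and $\chi\ge1$, there is an instance satisfying Assumptions 1–4, with $\kappa_g\le\chi$ and independent compressors, on which they need at least $c_0(1+C)\sqrt{\kappa_f\chi}\log(1/\varepsilon)$ rounds.*

*(ii) For every $n$, even with free exact communication, there is an instance on which they need at least $c_0\sqrt{\kappa_f}\log(1/\varepsilon)$ gradient steps. If $\kappa_f\ge mn$, there is also one on which they need at least $c_0\sqrt{m\kappa_f/n}\log(1/\varepsilon)$ gradient steps.*

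When $\kappa_f\ge mn$, we have $m\le\sqrt{m\kappa_f/n}$. Part (ii) then matches the whole gradient bound of Theorem 6.

**Proof**

**The chain.** In this proof, subscripts on $x$ denote coordinates. Given $a>0$, let $q\in(0,1)$ solve $a(1-q)^2=\mu q$. Then $\log(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{\mu/a}$. Choose $p\ge2$ with $q^{2p}\le\varepsilon$. Define the *links* $\ell_j(x)=(x_j-x_{j+1})^2$ for $j<p$ and $\ell_p(x)=(1-q)x_p^2$, and let

$$h_0(x)=\frac\mu2\|x\|^2-\frac\mu{1-q}x_1,\qquad h=h_0+\frac a2\sum_{j=1}^p\ell_j .$$

Substitution shows that $\nabla h$ vanishes at $x_j^*=q^{j-1}$, and that $D_h(0,x^*)=\frac\mu{2(1-q)}$.

Suppose that $f=h$ and that all $\nabla f_i(0)$ coincide. Then (9) gives $\Delta_0\le\frac3{2(1-q)}$. If no coordinate beyond $J$ is active anywhere, then

$$\|\mathbf X-x^*\|^2\ge\frac{q^{2J}-q^{2p}}{1-q^2}\ge\frac{\Delta_0}3\big(q^{2J}-q^{2p}\big).$$

The accuracy requirement thus forces $\mathbb Eq^{2J}\le4\varepsilon$. By Jensen's inequality,

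$$\mathbb EJ\ge\frac12\sqrt{\frac a\mu}\,\log\frac1{4\varepsilon}.\tag{18}$$

**Communication.** Take the path on $n=\max\{2,\lfloor\sqrt\chi\rfloor\}$ nodes, and let $\mathbf I-\mathbf W$ be a quarter of its Laplacian. Then $\kappa_g=\cot^2(\pi/2n)\le\chi$. The first $n_0=\lceil n/3\rceil$ nodes form the left group, and the last $n_0$ form the right group. The distance between the groups is $n-2n_0+1\ge n/6\ge\sqrt\chi/12$.

Let $a=(L-\mu)/6$. Left nodes hold $h_0+\frac{an}{2n_0}\sum_{j\text{ odd}}\ell_j$, right nodes hold $h_0+\frac{an}{2n_0}\sum_{j\text{ even}}\ell_j$, and all others hold $h_0$. These functions are $\mu$-strongly convex and $L$-smooth, and they average to $h$. Set $f_{ij}=f_i$. The compressor keeps each coordinate independently with probability $1/(1+C)$ and multiplies it by $1+C$. It satisfies Assumption 2.

Activating extra coordinates only enlarges the class of admissible algorithms. So activate coordinates 1 and 2 in the left group at the start. Whenever a group activates a new largest coordinate, activate it throughout that group.

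Let $J$ be the current largest active coordinate. Outside the group holding $\ell_{J-1}$, it can become active only through a message. Coordinate $J+1$ cannot become active until $J$ reaches the opposite group, which holds $\ell_J$. Among the nodes where $J$ is active, consider the one nearest to that group. This front advances by at most one edge per round, and only if its compressor keeps coordinate $J$. That event has conditional probability $1/(1+C)$. After $t$ rounds, therefore,

$$\mathbb EJ\le2+\frac{12\,t}{(1+C)\sqrt\chi}.$$

Since $a/\mu\ge\kappa_f/12$, comparison with (18) proves (i) for small $\varepsilon_0$.

**Computation.** First let every $f_{ij}$ equal $h$, with $a=(L-\mu)/4$. After $t$ gradient steps we have $J\le t$, and (18) gives the first claim.

For the second claim, let $N=mn$ and $a=(L-\mu)/(4N)$. Take $x=(x^{(1)},\dots,x^{(N)})\in\mathbb R^{Np}$, and let the $l$th of the $N$ components be

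$$\sum_{l'=1}^Nh_0(x^{(l')})+\frac{Na}2\sum_{j=1}^p\ell_j(x^{(l)}).$$

Each component is $\mu$-strongly convex and $L$-smooth, all have the same gradient at $0$, and $f=\sum_lh(x^{(l)})$. Let $J_l$ be the largest active coordinate in block $l$. Summing the error bound over the blocks and applying Jensen's inequality gives (18) with $J=\frac1N\sum_lJ_l$.

Now $J_l$ is at most one plus the number of evaluations of component $l$. Hence $J\le1+t/m$ after $t$ gradient steps. When $\kappa_f\ge N$, we have $a/\mu\ge\kappa_f/(8N)\ge\frac18$. For small $\varepsilon_0$, (18) then yields $t\ge c_0\,m\sqrt{\kappa_f/N}\log(1/\varepsilon)$, as claimed. ∎

## 6. Conclusion

For zero-respecting algorithms, the worst-case communication complexity of decentralized composite finite-sum optimization with compression is $\Theta((1+C)\sqrt{\kappa_f\kappa_g}\log(1/\epsilon))$. Prox-ACT attains it with a gradient cost that depends on neither the compressor nor the topology, and that is optimal when $\kappa_f\ge mn$.

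Several questions remain. The lower bound is a worst case over networks, and independent compressors may allow a milder dependence on $C$ on dense graphs, as they do with a server (He et al., 2023b). We do not know whether the additive term $\log^2\nu$ in Theorem 5 is needed. We have also not optimized the absolute constants or tested the method numerically.
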